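# GRID ALIGNMENT AND THE COMPUTATIONAL LIMITS OF CONTINUOUS-TIME SURVIVAL DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian continuous-time survival distillation (BayCSD) compares a teacher and a student on one time grid and models the student's piecewise-constant baseline hazard on another. The grids may be chosen independently, and the method's borrowing guarantees concern a local minimizer. We ask when these guarantees become global for a student with a linear log-risk. Call the grids *aligned* if every comparison interval with a baseline cut in its interior also ends at a cut. Under alignment, an explicit change of variables makes the objective convex for every cohort, teacher, and borrowing weight. It also makes the posterior log-concave if each baseline piece contains an event. No weaker condition on the order of the grid points suffices: for every other order and every positive weight, there is a spacing and a correctly specified population for which an exact teacher creates a spurious local minimum.

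Misalignment also yields a computational lower bound at any fixed positive weight. Unless NP ⊆ P/poly, no polynomial-time algorithm approximates posterior-mean survival probabilities to within 0.49 as the numbers of covariates and grid points grow. This holds even when the cohort is drawn from the student's own model and the teacher errs only by a constant hazard factor $c$. We prove it for every $c\ne1$ on suitably spaced periodic grids. We also prove it for all large $c$ on equally spaced grids whose comparison-to-baseline width ratio is a non-integer rational above one. The negative examples use covariate-dependent censoring. Any pair of grids can be aligned by at most doubling the number of cuts.

## 1 INTRODUCTION

A cohort with few events can borrow strength from the predictions of an external survival model. Discrete-time distillation does this on a single grid, which serves both for the teacher comparison and for the target likelihood (Wang et al., 2025). BayCSD (Anonymous, 2026) separates these roles. It keeps exact follow-up times, uses a piecewise-exponential (PWE) student, and compares conditional failure probabilities on a second, freely chosen partition.

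The borrowing theory of BayCSD is local. Its first proposition shows that a compatible teacher weakly reduces the variance of a consistent local minimizer, and its posterior limit assumes that distant regions carry negligible mass. Its predictions, however, integrate over the whole posterior. For a linear student one might expect this gap to be a formality, since both the target-only PWE objective and the single-grid distillation objective are convex.

Whether the gap can be closed depends on the grids. A teacher specifies the total hazard in a comparison interval but not its position within the interval. A student that must add hazard to match the teacher therefore favors the baseline piece where the addition costs the least likelihood. If the interval ends at a cut, the last piece has the least exposure per unit of added hazard, whatever the regression coefficients are. If the last piece continues past the interval, raising its rate also affects subjects who are followed longer. The cheapest piece can then depend on the coefficients, and competing solutions appear.

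The paper makes three contributions. First, it shows that the linear BayCSD objective is convex in suitable coordinates whenever the grids are aligned, so that the local minimizer in the existing theory is the only one. Second, it shows that alignment is the weakest condition on the order of the grid points that excludes spurious minima, even for an exact teacher. Third, it proves that prediction on misaligned grids can be intractable, unless NP ⊆ P/poly, for correctly specified random data and a teacher with a constant calibration error. On suitable grids this includes the factor 1.5 used in the calibration-shift experiment of Anonymous (2026).

## 2 Related Work

**Convexity in survival regression and distillation.** PWE regression with right-censored data is a Poisson log-linear model (Holford, 1980). Burridge (1981) and Pratt (1981) proved concavity of grouped-data log-likelihoods in transformed cut points, which for proportional hazards are log cumulative hazards. Wang et al. (2025) showed that their distillation objective retains the form of a discrete failure-time likelihood, and so is convex for a linear predictor with a logistic or complementary log-log link. These results do not cover exact times on one partition combined with conditional comparisons on another. Our coordinates adapt the log-cumulative-hazard idea by restarting the cumulative hazard at selected teacher horizons. The convexity check then follows the usual pattern of geometric programming (Boyd et al., 2007).

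**Spurious minima and hardness of inference.** Zilberstein et al. (2026) exhibit a suboptimal local minimum for Cox models with an unknown baseline under outcome-dependent truncation. Our examples have no truncation and a convex target-only objective, so the additional minimum is created by borrowing. Dagum & Luby (1993) proved that approximate inference in general Bayesian networks is NP-hard. Tosh & Dasgupta (2019) transferred hardness from likelihood maximization to posterior sampling by replicating data until the prior is negligible, and we use the same principle. In our lower bound the data are sampled from a correctly specified regression model, and the posterior without borrowing is log-concave.

## 3 Grid Alignment and the BayCSD Objective

### 3.1 Student, teacher, and generalized posterior

We use the PWE version of BayCSD. The baseline partition has *cuts* $0<s_1<\dots<s_{J-1}$ and pieces $\mathcal I_j=(s_{j-1},s_j]$ of length $d_j$, where $s_0=0$ and $s_J=\infty$. The comparison partition has *horizons* $0<\tau_1<\dots<\tau_K$ and intervals $\mathcal J_k=(\tau_{k-1},\tau_k]$, where $\tau_0=0$.

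The student's hazard on $\mathcal I_j$ is $\lambda_je^{f(x)}$. Unless stated otherwise, $f(x)=\theta^\top x$. Write $H$ for the cumulative baseline hazard and $\Delta H_k=H(\tau_k)-H(\tau_{k-1})$.

The cohort consists of records $(Y_i,\Delta_i,X_i)$, where $Y_i=\min(T_i,C_i)$, $\Delta_i=\mathbb I\{T_i\le C_i\}$, and censoring is independent of $T_i$ given $X_i$. Let $j(i)$ index the piece containing $Y_i$. The teacher supplies a conditional failure probability $p^e_{ik}$ for each subject and interval. It is used when

$$W_{ik}=\mathbb I[Y_i\ge\tau_k\text{ or }\{\Delta_i=1,\ \tau_{k-1}<Y_i<\tau_k\}]$$

equals one. With $d_{\rm B}$ denoting the Bernoulli KL divergence, the two criteria are

$$
\begin{aligned}
R_n&=\frac1n\sum_i\Big[e^{f(X_i)}H(Y_i)-\Delta_i\{f(X_i)+\log\lambda_{j(i)}\}\Big],\\
Q_n&=\frac1n\sum_{i,k}W_{ik}\,d_{\rm B}\big(p^e_{ik},\,1-\exp\{-e^{f(X_i)}\Delta H_k\}\big).
\end{aligned}\tag{1}
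$$

Their expectations are $R$ and $Q$.

The prior $\pi_0$ has independent components $\theta_r\sim N(0,\sigma^2)$ and $\lambda_j\sim{\rm Gamma}(a_j,b_j)$. As in BayCSD, $(a_j,b_j)=(\kappa m_0d_j,\kappa d_j)$ for $j<J$, and $a_J,b_J>0$ are arbitrary. For a borrowing weight $\eta\ge0$, the generalized posterior $\Pi_\eta$ has density proportional to $e^{-U_\eta}$ in the coordinates $(\theta,u)$, $u=\log\lambda$, where

$$U_\eta=nR_n+n\eta Q_n+\frac{\|\theta\|^2}{2\sigma^2}+\sum_j(b_j\lambda_j-a_j\log\lambda_j).\tag{2}$$

The prediction $\overline S_\eta(t\mid x)$ is the posterior mean of $\exp\{-e^{f(x)}H(t)\}$.

A teacher has *calibration factor* $c>0$ if its hazard is $c$ times the true hazard. It is *exact* if $c=1$.

### 3.2 Aligned partitions

**Definition.** The partitions are *aligned* if every comparison interval with a cut in its interior has a cut as its right endpoint. Otherwise they are *misaligned*.

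Alignment depends only on the *pattern* of the partitions, meaning the order of the cuts and horizons, including ties. It does not require either partition to refine the other. It is also asymmetric in time, since it places no condition on left endpoints.

**Theorem 1** (Alignment gives convexity)**.** *Suppose the partitions are aligned. There is a diffeomorphism $\lambda\mapsto v$ from $(0,\infty)^J$ onto an open convex polyhedron, depending only on the partitions, such that the following hold for every cohort, teacher, and $\eta\ge0$.*

*(a) $R_n$ and $Q_n$ are convex in $(\theta,v)$. So are $R$ and $Q$ when they are finite.*

*(b) $U_\eta$ has exactly one stationary point, which is its global minimizer.*

*(c) Let $N_j$ count the events in $\mathcal I_j$. If $a_j+N_j\ge1$ for every piece that starts in the interior of a comparison interval, the posterior density of $(\theta,v)$ is log-concave.*

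By part (a), a strict local minimizer of $R_n+\eta Q_n$ is its only stationary point. Under the conditions of Proposition 1 of Anonymous (2026), the consistent local minimizer has a positive-definite Hessian with probability tending to one. On aligned grids, that proposition therefore describes any stationary point that an optimizer returns. Part (c) places posterior computation within the scope of log-concave sampling algorithms (Lovász & Vempala, 2007). Appendix A gives the coordinates and the proof.

### 3.3 Spurious minima under misalignment

Our examples use populations with constant hazard and no covariate effect. A *null population* has:

- a nonconstant scalar covariate $Z$ and a censoring time $C>0$, with $(Z,C)$ finitely supported;
- an exponential lifetime that is independent of $(Z,C)$;
- a largest censoring time that is not interior to a comparison interval.

The student model is correctly specified for such a population, with true coefficient zero. Given $\eta$ and a teacher with calibration factor $c$, its *profile* is $\phi(\theta)=\min_\lambda(R+\eta Q)$, up to an additive constant.

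**Theorem 2** (Every misaligned pattern admits a spurious minimum)**.** *Fix a misaligned pattern, $\eta>0$, and $c>0$. For every sufficiently large $\beta$, there are partitions with this pattern and a null population with $Z\in\{-\beta,0,1\}$ and positive exposure in every piece such that*

$$\phi(\beta)>\max\{\phi(0),\phi(\beta+1)\}.\tag{3}$$

*For an exact teacher, $R+\eta Q$ therefore has a nonglobal local minimizer with $\theta>\beta$. Moreover, there are $b,\varepsilon>0$ such that, with probability tending to one as $n\to\infty$,*

$$\Pi_\eta(|\theta-\beta|\le b)\le e^{-\varepsilon n}\min\{\Pi_\eta(\theta<\beta),\Pi_\eta(\theta>\beta)\}.\tag{4}$$

Together, Theorems 1 and 2 show that a pattern excludes spurious local minima for all spacings and linear students exactly when it is aligned. At the spurious minimum, the hazard ratio between $Z=1$ and $Z=0$ exceeds $e^\beta$, although it equals one under both the population and the teacher.

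Equation 4 also limits local samplers. A $\Pi_\eta$-reversible chain that changes $\theta$ by at most $b$ per step has spectral gap at most $2e^{-\varepsilon n}$, as follows by taking $\mathbb I\{\theta>\beta\}$ as a test function.

Theorem 2 chooses the spacing of the grids. With a sufficiently miscalibrated teacher, equal spacing already fails.

**Proposition 1** (Equally spaced grids)**.** *Let $\rho>1$ be a non-integer rational with numerator $P$ in lowest terms. On $(0,P]$, place cuts at the integers and horizons at the multiples of $\rho$. For every $\eta>0$ and every $c\ge c_0(\rho,\eta)$, there is a null population with $Z\in\{-1,1\}$ and $C\le P$ such that $\phi(0)>\max\{\phi(\theta_*),\phi(-\theta_*)\}$ for some $\theta_*>0$. Hence $R+\eta Q$ has local minimizers with coefficients of opposite signs.*

Two-month baseline pieces with a quarterly teacher are an example. Integer values of $\rho$ give aligned grids. Appendix B proves Theorem 2 and Proposition 1.

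### 3.4 A computational lower bound

Multiple minima do not by themselves rule out a better algorithm. The next result does.

Fix $\eta$, $c$, the prior hyperparameters, and partitions of a window $(0,P]$ in which $P$ is both a cut and a horizon. Repeating the window $G$ times gives partitions of $(0,GP]$, followed by an open baseline piece.

In the *prediction problem*, the cohort is an i.i.d. sample from a linear PWE model on these partitions, with conditionally independent censoring. The teacher has calibration factor $c$. An algorithm receives the partitions, the cohort, the teacher's probabilities, and a query $(t,x)$. For every $G$, every such population, and every $n$, it must return $\overline S_\eta(t\mid x)$ to within $0.49$, with probability at least $2/3$ over the cohort and its own randomness.

The discrete inputs $\Delta_i$, $W_{ik}$, and $j(i)$ are supplied exactly. Real inputs are supplied to polynomially many binary places, with arbitrary rounding and a polynomial of the algorithm's choice.

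**Theorem 3** (Posterior prediction is hard)**.** *Let $\eta>0$ and $c\ne1$. Suppose that some null population on the window, with $C\le P$, has a nonconvex profile. Then no randomized polynomial-time algorithm solves the prediction problem unless ${\rm NP}\subseteq{\rm P/poly}$. The hypothesis holds:*

*(a) for every $\eta>0$, every $c\ne1$, and every misaligned pattern of the window, with a spacing that depends on $\eta$ and $c$;*

*(b) for the equally spaced grids of Proposition 1, for every $\eta>0$ and all sufficiently large $c$.*

The inclusion NP ⊆ P/poly would collapse the polynomial hierarchy (Karp & Lipton, 1980). The constant answer $1/2$ always has error at most $0.5$, so the theorem leaves almost no room for approximation.

The hard instances have $O(n^{1/7})$ parameters, and their posterior at $\eta=0$ is log-concave in $(\theta,u)$. The bound persists if the algorithm is also told $c$ and the true parameter, because the reduction knows both. Appendix C gives the proof.

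### 3.5 Flexible risk functions

The proof of Theorem 1(a) gives joint convexity in $v$ and the values $f(X_i)$. On aligned grids, any nonconvexity of a neural student's criterion thus comes from the parametrization of $f$.

The barrier in Proposition 1 cannot be removed by adding capacity. Its covariate is binary, so every risk function is already linear up to a constant that the baseline absorbs. For an exact teacher, unrestricted capacity does remove the population barrier.

**Proposition 2** (Exact teacher and unrestricted risk function)**.** *Let the partitions be arbitrary. Suppose that follow-up is bounded, the PWE model is correctly specified with a bounded log-risk, and the teacher is exact. Let $f$ range over all bounded measurable functions, with the supremum norm. Then every local minimizer of $R+\eta Q$ over $(f,\lambda)$ is global.*

The proof is in Appendix B.4.

## 4 Consequences for Grid Design

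**Alignment is inexpensive.** Add a cut at the right endpoint of each comparison interval that violates the definition. Every such interval already contains a cut, so the number of cuts at most doubles. The new cuts are horizons and create no further violations. The teacher comparisons and the exact follow-up times are unchanged, and the enlarged student contains the original one.

**Both cases occur in the reported designs.** The capacity experiment of Anonymous (2026) takes its cuts from among its horizons and is aligned. The transplant application has cuts at 7, 14, 30, 60, 90, 180, and 270 days, and horizons at multiples of 30.4375 days. Months 1, 2, 3, 6, and 9 violate alignment. Moving each of the last five cuts forward by less than four days, to the next horizon, aligns the design.

That application uses a neural student, and its reported sampler diagnostics are good. We do not claim that its fits were affected.

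## 5 Discussion

For linear PWE students, the local minimizer in the BayCSD theory is guaranteed to be the global one on aligned grids. Every other pattern admits a counterexample with an exact teacher. With a miscalibrated teacher and suitable spacing, every misaligned window pattern also gives an intractable prediction problem, unless NP ⊆ P/poly.

The negative results are worst-case over populations. They use covariate-dependent censoring, which BayCSD permits, and the instances of Theorem 3 have very large hazard ratios between groups. The classification concerns patterns, so a particular misaligned spacing may still be benign. The borrowing weight is fixed throughout. We have not determined whether hardness persists under bounded hazard ratios or covariate-independent censoring.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. It reports no numerical experiments.

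## A CONVEXITY UNDER ALIGNMENT

### A.1 Coordinates

Call piece $j$ a *follower* if $s_{j-1}$ is interior to a comparison interval $\mathcal J_k$, and a *leader* otherwise. For a follower, alignment makes $\tau_k$ a cut, so $\mathcal I_j\subset\mathcal J_k$. In particular, the open last piece is a leader. Define

$$A_j=\begin{cases}\lambda_j,&j\text{ a leader},\\ H(s_j)-H(\tau_{k-1}),&j\text{ a follower in }\mathcal J_k,\end{cases}\qquad v_j=\log A_j.$$

Let $j$ be a follower in $\mathcal J_k$. If piece $j-1$ is a follower, it also lies in $\mathcal J_k$, and we put $\gamma_j=1$. If it is a leader, then $s_{j-2}\le\tau_{k-1}$, and we put $\gamma_j=s_{j-1}-\tau_{k-1}$. In both cases

$$H(s_{j-1})-H(\tau_{k-1})=\gamma_jA_{j-1},\qquad d_j\lambda_j=A_j-\gamma_jA_{j-1}.\tag{5}$$

Thus $\lambda\mapsto v$ is a diffeomorphism onto $\{v:v_j>v_{j-1}+\log\gamma_j\text{ for all followers }j\}$. It has three properties.

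**(i) Each $\log\lambda_j$ is concave in $v$.** For a leader it equals $v_j$. For a follower it equals $v_j+\log(1-\gamma_je^{v_{j-1}-v_j})-\log d_j$, and $y\mapsto\log(1-e^y)$ is concave on $y<0$.

**(ii) Each $H(t)$ is a nonnegative linear combination of the $e^{v_j}$.** Use induction on the piece containing $t$. On a leader, $H(t)=H(s_{j-1})+(t-s_{j-1})A_j$. On a follower, with $q=(t-s_{j-1})/d_j$,

$$H(t)=H(\tau_{k-1})+(1-q)\gamma_jA_{j-1}+qA_j,$$

and $\tau_{k-1}$ is zero or lies in an earlier piece.

**(iii) Each $\log\Delta H_k$ is affine in $v$.** If $\mathcal J_k$ has an interior cut, then $\Delta H_k=A_j$ for the follower ending at $\tau_k$. Otherwise $\mathcal J_k$ lies in a single piece $j$. That piece is a leader, because every follower is contained in an interval with an interior cut. Hence $\Delta H_k=|\mathcal J_k|A_j$.

### A.2 Proof of Theorem 1

**Convexity.** By (i) and (ii), each summand of $R_n$ is convex in $(f(X_i),v)$. Up to a constant,

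$$d_{\rm B}(p,1-e^{-e^y})=(1-p)e^y-p\log(1-e^{-e^y}).$$

The derivative of $\log(1-e^{-e^y})$ is $e^y/(e^{e^y}-1)$, which is decreasing. The display is therefore convex in $y$. By (iii), each summand of $Q_n$ is convex in $(f(X_i),v)$. Summing, or taking expectations, gives (a).

**Uniqueness.** The prior terms in equation 2 are convex by (i), (ii), and the identity

$$\sum_jb_j\lambda_j=\kappa H(s_{J-1})+b_JA_J.$$

Suppose $U_\eta$ is affine on a segment. Then each of its convex summands is affine there. The Gaussian term forces $\theta$ to be constant, and the terms $-a_j\log\lambda_j$ force every $\log\lambda_j$ to be affine. Now $\sum_jb_j\lambda_j$ is a positive combination of exponentials of affine functions. It is affine only if every $\lambda_j$ is constant. Thus $U_\eta$ is strictly convex in $(\theta,v)$.

A subject with an event contributes at least $(Y_i-s_{j(i)-1})h-\log h$ to $nR_n$, where $h$ is its fitted hazard at $Y_i$. This is bounded below in $h$. Censored subjects and $Q_n$ contribute nonnegative amounts, and the prior terms have compact sublevel sets in $(\theta,u)$. So a minimizer exists. Diffeomorphisms preserve stationary points, which gives (b).

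**Log-concavity.** The Jacobian $\partial u/\partial v$ is triangular. Its diagonal entry is 1 for a leader and $e^{v_j}/(d_j\lambda_j)$ for a follower. Up to a constant, the negative log-density of $(\theta,v)$ is therefore

$$U_\eta+\sum_{j\text{ follower}}(\log\lambda_j-v_j).$$

For a follower, the total coefficient of $-\log\lambda_j$ is $a_j+N_j-1\ge0$. All other terms are convex, which gives (c). ∎

## B NULL POPULATIONS AND SPURIOUS MINIMA

### B.1 The population objective

Write

$$d_{\rm I}(a,b)=a\log(a/b)-a+b,\qquad D(a,b)=d_{\rm B}(1-e^{-a},1-e^{-b}).$$

For $a>0$, both are strictly convex in $b$ and have minimum zero at $b=a$. Since $d_{\rm I}$ is the KL divergence between Poisson laws, data processing gives $D\le d_{\rm I}$. A Taylor expansion gives $\mu^{-1}D(\mu a,\mu b)\to d_{\rm I}(a,b)$ as $\mu\downarrow0$, as in Proposition 2 of Anonymous (2026).

Consider a null population with lifetime rate $\mu$. Call a piece *active* if it starts before the largest censoring time. Put

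$$E_{zj}=\mathbb E\big[\mathbb I\{Z=z\}\,|(0,Y]\cap\mathcal I_j|\big],\qquad w_{zk}=\mathbb E[\mathbb I\{Z=z\}W_k],\qquad y_{zj}=e^{\theta z}\lambda_j.$$

The probability of observing an event in $\mathcal I_j$ with $Z=z$ is $\mu E_{zj}$. Up to a constant, $R+\eta Q$ thus equals

$$F(\theta,\lambda)=\sum_{z,j}E_{zj}\,d_{\rm I}(\mu,y_{zj})+\eta\sum_{z,k}w_{zk}\,D(c\mu|\mathcal J_k|,e^{\theta z}\Delta H_k).\tag{6}$$

By the condition on the largest censoring time, only active rates occur in $F$. We normalize the profile as $\phi=\min_\lambda F\ge0$.

The sample objective has the same form. Let $\widehat E_{zj}$, $\widehat N_{zj}$, and $\widehat w_{zk}$ be the average exposures, event counts, and masks. Up to a constant, $R_n+\eta Q_n$ equals

$$\widehat F=\sum_{z,j}\big\{\widehat E_{zj}(y_{zj}-\mu)-\widehat N_{zj}\log(y_{zj}/\mu)\big\}+\eta\sum_{z,k}\widehat w_{zk}\,D(c\mu|\mathcal J_k|,e^{\theta z}\Delta H_k).$$

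**Lemma 1** (Compactness and sampling error)**.** *$F$ has compact sublevel sets in $\theta$ and the active log rates. Hence $\phi$ is continuous and tends to infinity with $|\theta|$. If all coefficients of $\widehat F$ are within $\zeta$ of their means, then*

$$|\widehat F-F|\le C_0\zeta(1+F)\tag{7}$$

*at every parameter value, where $C_0$ does not depend on the sample or on $\zeta$.*

*Proof.* On a sublevel set, $\theta z+\log\lambda_j$ is bounded whenever $E_{zj}>0$. At least two values of $z$ have $E_{z1}>0$, so $\theta$ is bounded. Every active $j$ has some $E_{zj}>0$, so its log rate is bounded. For equation 7, coefficients with mean zero vanish almost surely. For the others, use

$$|y-\mu|+|\log(y/\mu)|=O\{1+d_{\rm I}(\mu,y)\}$$

and the nonnegativity of every term in equation 6. ∎

We also use a standard fact. Finite convex functions that converge pointwise on an open convex set converge locally uniformly (Rockafellar, 1970, Theorem 10.8). If the limit has compact sublevel sets, the minimum values therefore converge. If its minimizer is unique, the minimizers converge too.

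Below, a population is specified by groups with unnormalized weights. Normalizing them multiplies $F$ by a positive constant.

### B.2 Proof of Theorem 2

**Rare-event limit.** Suppose group $g$ has weight $\pi_g$, covariate $z_g$, and censoring time $C_g$. Write $\lambda=\mu\tilde\lambda$ and regard $\tilde\lambda$ as a step function. As $\mu\downarrow0$, the function $\mu^{-1}F(\theta,\mu\tilde\lambda)$ converges pointwise to

$$F^\circ=\sum_g\pi_g\Big[\int_0^{C_g}d_{\rm I}\{1,e^{\theta z_g}\tilde\lambda(t)\}\,dt+\eta\sum_{k:\,\tau_k\le C_g}d_{\rm I}\Big(c|\mathcal J_k|,\,e^{\theta z_g}\!\int_{\mathcal J_k}\tilde\lambda\Big)\Big].$$

For fixed $\theta$, these functions are convex in $\tilde\lambda$, and the limit has compact sublevel sets. It therefore suffices to prove equation 3 for $\phi^\circ=\min_{\tilde\lambda}F^\circ$ and then take $\mu$ small.

**Construction.** Let $\omega=e^{-\beta(\beta+1)}$ and define

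$$
\begin{aligned}
\Psi(\theta)&=d_{\rm I}(\omega,\omega e^{\beta\theta})+d_{\rm I}(1,e^{-\theta})+\eta\,d_{\rm I}\{c(1+\omega),\,\omega e^{\beta\theta}+e^{-\theta}\},\\
\Gamma&=d_{\rm I}(1,e^{-\beta})+\eta\,d_{\rm I}(c,2e^{-\beta}).
\end{aligned}
$$

As $\beta\to\infty$,

$$\Psi(0)=O(1),\qquad\Psi(\beta+1)=\beta+O(1),\qquad\Gamma=(1+\eta c)\beta+O(1).$$

Fix any $\beta$ large enough that $2e^{-\beta}<c$ and $\Gamma>\max\{\Psi(0),\Psi(\beta+1)\}+3$.

Choose a comparison interval $\mathcal J$ that violates alignment. Place its last interior cut at $\omega$ and its right endpoint at $\omega+1$. Place all grid points preceding that cut in $[0,\delta]$, where $\delta<\omega$. Place all grid points following $\omega+1$ beyond $\omega+1+L/\delta$. Since $\omega+1$ is not a cut, a single piece covers $(\omega,\omega+1+L/\delta]$. Use four groups.

| Group | Weight | $Z$ | $C$ |
|---|---|---|---|
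| 1 | $1$ | $0$ | $\omega+1$ |
| 2 | $L$ | $-\beta$ | $\omega$ |
| 3 | $\delta$ | $1$ | $\omega+1+L/\delta$ |
| 4 | $\delta'$ | $0$ | $C_4$ |

The argument works for any $C_4$ that is at least every grid point. For Theorem 2, take it strictly larger, so that every piece is active. We choose $L$, $\delta$, and $\delta'$ in that order.

**Lower bound at $\theta=\beta$.** Let $A=\int_0^\omega\tilde\lambda$, and let $B$ be the value of $\tilde\lambda$ just after $\omega$. By Jensen's inequality, groups 2 and 3 contribute at least

$$L\{d_{\rm I}(\omega,e^{-\beta^2}A)+d_{\rm I}(1,e^\beta B)\}.\tag{8}$$

The expression in braces is bounded away from zero outside any neighborhood of $(A,B)=(e^{-\beta},e^{-\beta})$.

We have $|\mathcal J|\ge1$ and $\int_{\mathcal J}\tilde\lambda\le A+B$. On $\{a\ge b\}$, the function $d_{\rm I}(a,b)$ increases in $a$ and decreases in $b$. So when $A+B<c$, group 1 contributes at least

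$$d_{\rm I}(1,B)+\eta\,d_{\rm I}(c,A+B).$$

This is at least $\Gamma-1$ on a small neighborhood of $(e^{-\beta},e^{-\beta})$. Choose $L$ so that equation 8 is at least $\Gamma$ outside that neighborhood. Then $\phi^\circ(\beta)\ge\Gamma-1$ for all $\delta$ and $\delta'$.

**Upper bound at $\theta\in\{0,\beta+1\}$.** Take $\tilde\lambda=e^{\beta\theta}$ on $(0,\omega]$ and $\tilde\lambda=e^{-\theta}$ afterwards. With $\beta$ and $L$ fixed:

- Group 1 contributes $\Psi(\theta)+O(\delta)$.
- Group 2 has fitted hazard one throughout its follow-up. It contributes only teacher terms within $[0,\delta]$, totaling $O(\delta)$.
- Group 3 has fitted hazard one after $\omega$ and completes no comparison interval after $\mathcal J$. It contributes $O(\delta)$.

Choose $\delta$ so that these errors total at most $1/2$. Then choose $\delta'$ so that group 4 adds at most $1/2$. We obtain $\phi^\circ(\theta)\le\Psi(\theta)+1<\Gamma-2$, which proves equation 3.

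**Consequences.** By Lemma 1, $F$ attains its minimum over $\{\theta\ge\beta\}$. By equation 3 the minimizer has $\theta>\beta$, so it is a local minimizer of $F$. When $c=1$, $F$ vanishes at the true parameter and nowhere else, so this minimizer is not global.

Let $M=\max\{\phi(0),\phi(\beta+1)\}$. By continuity, there are $b,\varepsilon>0$ such that $F\ge M+3\varepsilon$ on $\{|\theta-\beta|\le b\}$. Each side of this strip contains a nonempty open set on which $F\le M+\varepsilon$. By the law of large numbers and equation 7, $\widehat F\ge M+3\varepsilon-o_p(1)$ on the strip and $\widehat F\le M+\varepsilon+o_p(1)$ on these two sets. Both sets have positive prior mass, and $\Pi_\eta\propto e^{-n\widehat F}\pi_0$. This gives equation 4. ∎

### B.3 Proof of Proposition 1

Let $\gamma=(\lceil\rho\rceil-\rho)/(\rho-\lfloor\rho\rfloor)$, and note that $\lceil\rho\rceil<2\rho\le P$. Take $\mu=1/c$, so that the teacher's hazard is one. Use four groups with (weight, $Z$, $C$) equal to

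$$(1,\,1,\,\rho),\qquad(\gamma,\,1,\,\lfloor\rho\rfloor),\qquad(1,\,-1,\,\lceil\rho\rceil),\qquad(\delta,\,1,\,P).$$

**Large-$c$ limit.** As $c\to\infty$, $F$ converges pointwise to

$$F_\infty=\sum_g\pi_g\Big[e^{\theta z_g}H(C_g)+\eta\sum_{k:\,\tau_k\le C_g}D(\rho,e^{\theta z_g}\Delta H_k)\Big].$$

The inequality $\log y\le y-1$ gives $d_{\rm I}(\mu,y)\ge(1-\mu)y+\mu\log\mu$. Since the finitely many coefficients in equation 6 converge, $F\ge(1-o(1))F_\infty-o(1)$ uniformly in the parameters. Hence $\phi(\theta)\to\inf_\lambda F_\infty(\theta,\lambda)$ for every $\theta$.

**Two wells.** Put

$$y_\pm=e^{\pm\theta}H(\rho),\qquad q=1-\frac{H(\lfloor\rho\rfloor)}{H(\rho)},\qquad\Phi(y)=y+\eta D(\rho,y).$$

The pair $(H(\rho),q)$ ranges over $(0,\infty)\times(0,1)$, and $H(\lceil\rho\rceil)=(1+\gamma q)H(\rho)$. The first three groups contribute

$$\Phi(y_+)+\Phi(y_-)+\gamma\{(1-q)y_++qy_-\}\tag{9}$$

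to $F_\infty$. The function $\Phi$ is smooth and strictly convex, and it diverges at both ends of $(0,\infty)$. Let $y_0$ minimize $\Phi(y)$ and let $y_1$ minimize $\Phi(y)+\gamma y$. Then $y_1<y_0$. Set

$$M=\Phi(y_0)+\Phi(y_1)+\gamma y_1,\qquad\theta_*=\tfrac12\log(y_0/y_1).$$

At $\theta=0$, equation 9 equals $2\Phi(y)+\gamma y$ with $y=H(\rho)$. Because $y_0\ne y_1$, its minimum is $M+3\varepsilon$ for some $\varepsilon>0$.

Now take $H(\rho)=\sqrt{y_0y_1}$. Equation 9 tends to $M$ at $\theta=\theta_*$ as $q\uparrow1$, and at $\theta=-\theta_*$ as $q\downarrow0$. Fix one parameter of each kind with value below $M+\varepsilon$, and choose $\delta$ so that the fourth group adds less than $\varepsilon$ at both. The fourth group's contribution is nonnegative at $\theta=0$, so the claimed inequality holds for all large $c$. Minimizing $F$ over $\{\theta\ge0\}$ and over $\{\theta\le0\}$ gives the two local minimizers. ∎

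### B.4 Proof of Proposition 2

Let $(f^0,\lambda^0)$ be the true parameter. Conditional on $X=x$, the excess of the expected loss over its value at the truth is a nonnegative combination of $d_{\rm I}$ and $D$ terms, as in equation 6. It is a convex function $\Lambda_x$ of the hazard vector $y=e^{f(x)}\lambda$, and it vanishes at $y^0=e^{f^0(x)}\lambda^0$.

Given $(f,\lambda)$, define a continuous path by

$$\lambda_s=(1-s)\lambda+s\lambda^0,\qquad e^{-f_s}=(1-s)e^{-f}+se^{-f^0},\qquad0\le s\le1.$$

Then $e^{f_s(x)}\lambda_s=q_sy+(1-q_s)y^0$, where $q_s=(1-s)e^{f_s(x)-f(x)}$ lies in $[0,1)$ for $s>0$. Convexity gives $\Lambda_x(e^{f_s(x)}\lambda_s)\le q_s\Lambda_x(y)$. If $\mathbb E\Lambda_X(y)>0$, the objective is therefore strictly below its initial value for every $s>0$. ∎

## C PROOF OF THE COMPUTATIONAL LOWER BOUND

Case (a) of Theorem 3 follows from Appendix B.2 with $C_4=P$, and case (b) follows from Proposition 1. It remains to prove the main implication.

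We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978; Garey & Johnson, 1979, problem LO4). An instance is a list of triples of Boolean variables, and the question is whether some assignment makes exactly one variable true in each triple. Constants below do not depend on the instance.

### C.1 An anchor population

**Lemma 2** (Miscalibration creates an anchor)**.** *For any partitions, $\eta>0$, and $c\ne1$, there is a null population with largest censoring time $\tau_1$ whose profile $\phi_{\rm a}$ has a unique minimizer $t_*$, and $t_*\ne0$.*

*Proof.* Take $\mu=1$ and two equally likely groups, $(Z,C)=(0,\tau_1)$ and $(1,\tau_1-\delta)$. Denote equation 6 by $F_\delta$. It is unchanged if we put a cut at $\tau_1$ and delete all later grid points. This gives aligned partitions, so $F_\delta$ is convex in the coordinates $(\theta,v)$ of Appendix A.

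It is strictly convex by the argument of Appendix A.2. On a segment where it is affine, every $\log y_{zj}$ with $E_{zj}>0$ is affine, and so is $\sum E_{zj}y_{zj}$. These $y_{zj}$ are then constant, and they determine the parameter. Thus $F_\delta$ has a unique minimizer.

As $\delta\downarrow0$, $F_\delta$ converges to a function $F_0$ of the same form, with

$$E_{0j}=E_{1j}=:E_j,\qquad w_{01}=\tfrac12>w_{11}=\tfrac12(1-e^{-\tau_1}).$$

This limit is also strictly convex with compact sublevel sets, so the minimizers converge. It suffices to show that the minimizer of $F_0$ has $\theta\ne0$.

Suppose it has $\theta=0$. Let $D'$ be the derivative of $D(c\tau_1,\cdot)$ at $H(\tau_1)$. Stationarity in $\lambda_j$ and in $\theta$ gives

$$2E_j(1-1/\lambda_j)+\eta(w_{01}+w_{11})|\mathcal I_j\cap\mathcal J_1|\,D'=0,$$

$$\sum_jE_j(\lambda_j-1)+\eta w_{11}H(\tau_1)D'=0.$$

Multiply the first equation by $\lambda_j$, sum over $j$, and subtract twice the second. The result is $\eta(w_{01}-w_{11})H(\tau_1)D'=0$, so $D'=0$. This means that $H(\tau_1)=c\tau_1$. But the first equation now gives $\lambda_j=1$ for all active $j$, so $H(\tau_1)=\tau_1$. This contradicts $c\ne1$. ∎

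### C.2 Encoding satisfiability

We now have two null populations on the window: the anchor, and the population with nonconvex profile $\phi$. In what follows, their objectives are written as functions of the coefficient and the active *log* rates.

**Lemma 3** (Encoding)**.** *There are $\varepsilon>0$ and a finite set of real constants with the following property. Each instance determines a sum*

$$V(\xi,\nu)=\sum_{g=1}^GF_g(\ell_g^\top\xi,\nu_g),$$

*where $G$ is of the order of the number of variables plus triples, and $\dim\xi\le G$. Each $F_g$ is the objective of one of the two populations, and $F_1$ is that of the anchor. Each $\ell_g$ has between one and four nonzero entries, taken from the finite set. Let $V^*=\min V$. On $\{V\le V^*+\varepsilon\}$:*

*(i) all coordinates are bounded by a constant;*

*(ii) $\xi_0\ge0.9$ if the instance is satisfiable, and $\xi_0\le-0.9$ otherwise.*

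*Proof.* **A constraint forcing the value 1.** Let $\chi(y)=\phi_{\rm a}(t_*y)-\phi_{\rm a}(t_*)$. It is continuous and nonnegative, tends to infinity with $|y|$, and vanishes only at 1.

**A constraint forcing the values $\pm1$.** Since $\phi$ is continuous and nonconvex, there are $t_1,h$ with $\phi(t_1+h)+\phi(t_1-h)<2\phi(t_1)$. For a positive integer $L$, put

$$\psi(x)=\min_y\{\phi(t_1y+x)+\phi(t_1y-x)+L\chi(y)\}.$$

This function is even and continuous, and it tends to infinity with $|x|$. Taking $y=1$ shows that $\psi(h)\le\phi(t_1+h)+\phi(t_1-h)$, whereas $\psi(0)\to2\phi(t_1)$ as $L\to\infty$. Fix $L$ so that zero is not a minimizer of $\psi$.

Let $r_-$ and $r_+$ be the smallest and largest positive minimizers of $\psi$, and define

$$\Omega(x)=\psi(r_-x)+\psi(r_+x)-2\min\psi\ge0.$$

Then $\Omega(\pm1)=0$. Conversely, $\Omega(x)=0$ implies $r_-|x|\ge r_-$ and $r_+|x|\le r_+$, so $|x|=1$.

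**The instance.** Number the Boolean variables $1,\dots,m$, represent "true" by $-1$, and add a switch $\xi_0$. For a positive integer $L'$, let

$$\mathcal V(\xi)=\chi(\xi_0)+L'\sum_{i=0}^m\Omega(\xi_i)+L'\sum_{\text{triples }\{i,j,k\}}\chi\Big(\frac{\xi_0+\xi_i+\xi_j+\xi_k}{2}\Big).$$

Consider the equations $\xi_0+\xi_i+\xi_j+\xi_k=2$ in signs, one for each triple. They have a solution with $\xi_0=1$ exactly when the instance is satisfiable. They always have the solution with $\xi_0=-1$ and all other signs positive. With $\chi_0=\chi(-1)>0$, it follows that $\min\mathcal V\le\chi_0$, and that $\min\mathcal V=0$ for a satisfiable instance.

Choose $\delta\le0.1$ so that $\chi\ge\chi_0/2$ within $\delta$ of $-1$. Choose $L'$ so large that:

- $L'\Omega(x)\le2\chi_0$ forces $x$ to be within $\delta$ of $\pm1$;
- $L'\chi(x)\le2\chi_0$ forces $x$ to be within $\delta$ of $1$.

Set $\varepsilon=\chi_0/4$ and suppose $\mathcal V\le\min\mathcal V+\varepsilon$. Round each $\xi_i$ to its sign. For each triple, half the sum of the four signs is an integer within $3\delta$ of 1, so the signs solve the equations. For an unsatisfiable instance, $\xi_0$ is therefore within $\delta$ of $-1$. For a satisfiable instance, $\chi(\xi_0)\le\chi_0/4$, so $\xi_0$ is within $\delta$ of $1$.

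**Removing the inner minimizations.** For each $i$, append to $\xi$ the two auxiliary variables $y$ that occur in $\Omega(\xi_i)$. Write the integer weights as repeated terms, and replace each profile by its objective with a private vector $\nu_g$. List the term $\chi(\xi_0)$ first. This defines $V$.

Up to a constant, $V$ equals $\mathcal V$ plus the nonnegative excesses of these inner minimizations, and all the excesses can vanish simultaneously. On $\{V\le V^*+\varepsilon\}$, we thus have $\mathcal V\le\min\mathcal V+\varepsilon$, which gives (ii) and bounds $\xi_0,\dots,\xi_m$. Each excess is also at most $\varepsilon$. Compactness of sublevel sets then bounds the auxiliary variables, and after them each $\nu_g$, giving (i). ∎

Part (i) also implies $V^*=O(G)$.

### C.3 A correctly specified cohort

**Population.** Use $G$ consecutive windows. A subject draws a label $g$ uniformly from $\{1,\dots,G\}$, and then draws $(Z,C')$ from the population underlying $F_g$. With $e_g$ the $g$th coordinate vector, its covariates and censoring time are

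$$X=(e_g,Z\ell_g),\qquad C=(g-1)P+C'.$$

Write $\theta=(\alpha,\xi)$, and let $u_{gj}$ be the log rate of piece $j$ in window $g$. The subject's log-hazard in its own window is $Z\ell_g^\top\xi+\nu_{gj}$, where $\nu_{gj}=\alpha_g+u_{gj}$.

Let $\mu_g$ be the lifetime rate of population $g$. Generate lifetimes, independently of $C$ given $X$, from the student model with tail rate one and

$$\xi^0=0,\qquad\alpha^0_g=G(G-g),\qquad u^0_{gj}=\log\mu_g-\alpha^0_g.$$

The subject's true hazard is $\mu_g$ in its own window and $O(e^{-G})$ in earlier windows. Take $n=G^7$.

**Sample objective.** The probability that some subject fails before its own window is $O(nGe^{-G})=o(1)$. Outside this event, the cohort can be coupled to agree with one in which each subject has an independent record from its null population, shifted by $(g-1)P$. Then

$$G(R_n+\eta Q_n)=\text{const}+\widehat V+\mathcal R,\qquad\widehat V=\sum_g\widehat F_g(\ell_g^\top\xi,\nu_g).$$

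Here $\mathcal R\ge0$ collects the exposure and KL terms from windows preceding each subject's own. Later windows contribute nothing.

Each coefficient of $\widehat F_g$ is an average of $n$ independent variables of size $O(G)$, whose mean is the corresponding coefficient of $F_g$. There are $O(G)$ coefficients. By Hoeffding's inequality, each deviates from its mean by more than $G^{-2}$ with probability at most $2e^{-G/C_1}$, for a constant $C_1$. With probability $1-o(1)$, equation 7 thus gives

$$|\widehat V-V|=O(G^{-2})(G+V)$$

at every parameter value. Since $V^*=O(G)$ and $\mathcal R\ge0$,

$$\widehat V+\mathcal R\ge V^*+\varepsilon-O(1/G)\qquad\text{on }\{V>V^*+\varepsilon\}.\tag{10}$$

**Posterior concentration.** Consider a parameter with $\alpha=\alpha^0$, with $(\xi,\nu)$ minimizing $V$, and with all other log rates at their true values. Let $\mathcal K$ be the cube of half-width $G^{-2}$ around it in $(\theta,u)$.

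By Lemma 3(i), the arguments of each $F_g$ remain in a fixed compact set on $\mathcal K$, and they vary by $O(G^{-2})$. Hence $V\le V^*+O(1/G)$ there.

On $\mathcal K$, a subject's fitted hazard in an earlier window is within a constant factor of the teacher's hazard, which is $O(e^{-G})$. Using $D\le d_{\rm I}$, we obtain $\mathcal R=O(G^2e^{-G})$. Consequently,

$$\widehat V+\mathcal R\le V^*+O(1/G)\qquad\text{on }\mathcal K.\tag{11}$$

The cube has dimension $O(G)$. Its coordinates are $O(G^2)$ in absolute value, and its log rates are bounded above by a constant. The Gamma hyperparameters take finitely many values, so $\pi_0(\mathcal K)\ge e^{-O(G^5)}$.

The posterior is proportional to $\exp\{-G^6(\widehat V+\mathcal R)\}\pi_0$. For large $G$, equations 10 and 11 give

$$\Pi_\eta(V>V^*+\varepsilon)\le\exp\{-\varepsilon G^6/2+O(G^5)\}=o(1).\tag{12}$$

### C.4 Reading the answer from one prediction

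Query time $\tau_1$ and the covariate vector $x$ whose log-risk is $\alpha_1+M\xi_0$. Its survival probability is

$$\exp\Big\{-e^{M\xi_0}\sum_je^{\nu_{1j}}|\mathcal I_j\cap\mathcal J_1|\Big\}.$$

Window 1 carries the anchor, so every piece in this sum is active. By Lemma 3(i), the sum lies between two positive constants on $\{V\le V^*+\varepsilon\}$. By Lemma 3(ii), a large constant $M$ makes the survival probability on that set at most $0.005$ for a satisfiable instance and at least $0.995$ otherwise.

By equation 12, with probability $1-o(1)$ over the cohort, $\overline S_\eta(\tau_1\mid x)<0.01$ in the first case and $\overline S_\eta(\tau_1\mid x)>0.99$ in the second. Comparing a $0.49$-accurate answer with $1/2$ therefore decides the instance with probability at least $2/3-o(1)$.

The construction uses finitely many real constants, and all numbers in the input have polynomial magnitude. Given polynomially many digits of these constants as advice, a randomized polynomial-time procedure can generate the input to the required precision. Since lifetimes have bounded densities during follow-up, the simulated discrete inputs can be coupled to agree with the exact ones except with probability $o(1)$.

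A solution of the prediction problem would thus decide an NP-complete language in bounded-error polynomial time with polynomial advice. Amplifying the success probability and fixing the random bits, as in Adleman (1978), gives ${\rm NP}\subseteq{\rm P/poly}$. ∎
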